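# A Short Convergence Proof for Client-Centric Federated Adaptive Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Learning (FL) trains one model on data that stay with many clients. Sun, Wu, Huang and Zhang state a nonconvex convergence theorem for an adaptive FL method with stale updates, unequal numbers of local steps, and server momentum. Their proof is long, and the theorem is false as printed: it omits the variance of client sampling, and one step-size condition lacks a factor $\epsilon$. In this paper we give a short, self-contained proof of the corrected theorem, using one lemma for the server, one for the clients, and a polarization identity. Every term of the published bound is matched or improved, and the dependence on the dimension disappears. The one added term vanishes under full participation or homogeneous data. Counterexamples show that neither correction can be omitted.

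## 1 Introduction

In federated learning, clients run stochastic gradient steps on private data and a server combines the results [2]. The server may treat the combined update as a gradient and pass it to an adaptive optimizer [3]. Client-Centric Federated Adaptive Optimization, due to Sun et al. [1], also lets each client start from an outdated model and choose how many steps to take.

An analysis of this method meets two difficulties.

- **Memory at the server.** Momentum mixes updates from different rounds, and the preconditioner depends on the update that it multiplies.
- **Bias at the clients.** Gradients are evaluated away from the current model, because of both delay and local drift.

The proof in [1] treats the two together along an auxiliary sequence. It introduces eight error terms, takes more than thirty displays, and quotes a drift bound without proof. We treat the difficulties separately and use no auxiliary sequence.

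The main result of [1], its Theorem 4.1, cannot be proved exactly as printed, because it fails on an example with two clients and two rounds. We therefore prove it with two corrections, and show that each is needed.

Our contributions are the following.

- We give a short proof of the corrected theorem, with no loss in any published constant. We also remove the dimension and one of the step-size conditions.
- We recover the published inequality verbatim when all clients participate or the data are homogeneous. The printed step-size conditions suffice for $\epsilon\le10$, which includes the range $\epsilon\le0.1$ swept in the experiments of [1].
- We show that the added sampling term has the right leading order, and that the printed conditions do not suffice for large $\epsilon$.

**Organization.** Section 2 recalls the algorithm and the published claim. Section 3 explains the corrections and the plan of the proof. Section 4 states the results and Section 5 the counterexamples. Section 6 discusses related work and Section 7 concludes. The whole proof of the main theorem is in Appendix A.1.

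## 2 Background

### 2.1 Client-Centric Federated Adaptive Optimization

The objective is $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$. In round $t\in\{0,\dots,T-1\}$ the server hears from a set $\mathcal S_t$ of $m$ clients. Client $i$ has started from $y_0^i=x_{t-\tau_{t,i}}$ and taken $K_{t,i}$ steps $y_{k+1}^i=y_k^i-\eta_lg_k^i$, where $g_k^i$ is a stochastic gradient of $f_i$ at $y_k^i$. CC-FedAdagrad then sets, coordinatewise,

$$
\begin{gathered}
\Delta_t=\frac1m\sum_{i\in\mathcal S_t}\frac{\eta_l}{K_{t,i}}\sum_{k<K_{t,i}}g_k^i,\qquad m_t=\beta m_{t-1}+(1-\beta)\Delta_t,\\
\hat v_t=\hat v_{t-1}+\Delta_t^2,\qquad x_{t+1}=x_t-\eta\frac{m_t}{\sqrt{\hat v_t}+\epsilon}.
\end{gathered}\tag{1}
$$

Here $0\le\beta<1$ and $m_{-1}=0$. This is the variant analyzed in [1]. CC-FedAdam uses $\hat v_t=v_t$ instead, where $v_t=\gamma v_{t-1}+(1-\gamma)\Delta_t^2$ and $0\le\gamma<1$. CC-FedAMS uses $\hat v_t=\max(\hat v_{t-1},v_t)$.

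The pseudocode in [1] does not specify the initial accumulator. The proof there bounds it by $\epsilon^2$ both from below and from above, so we take $\hat v_{-1}=\epsilon^2$ in every coordinate. Proposition 4.2 treats the initial value zero.

### 2.2 The Published Guarantee

The constants $L,G,\sigma_l,\sigma_g,\tau$ are defined by the assumptions in Section 4. Write

$$
N=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2,\quad F=f(x_0)-f^*,\quad C_\beta=\frac\beta{1-\beta},\quad s=\frac{\eta\eta_lL}\epsilon,\quad\rho=\frac{\eta_lG}\epsilon .
$$

Let $\bar K_t$, $\hat K_t^2$ and $1/K_t$ be the averages of $K_{t,i}$, $K_{t,i}^2$ and $1/K_{t,i}$ over $i\in\mathcal S_t$. Let $\phi_1,\phi_2,\phi_3$ be their respective averages over $t$, taken in expectation when they are random.

The step-size conditions of [1, Theorem 4.1] are, for all $t$ and $i$,

$$
\eta_lLK_{t,i}\le\tfrac18,\qquad\rho\le1/\sqrt T,\tag{2}
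$$

$$
120\,\epsilon\tau(\eta_lLK_{t,i})^2\le1,\qquad(4C_\beta^2/\epsilon+6)s+2\rho+2s^2\tau^2\le1.\tag{3}
$$

The last of these is their condition $H_1\eta_l^2+H_2\eta_l\le\epsilon^2$, divided by $\epsilon^2$. The claimed conclusion is

$$
N\le\frac{8\epsilon F}{\eta\eta_lT}+\frac\Phi T+\Phi_g\sigma_g^2+\Phi_l\sigma_l^2,\tag{4}
$$

where

$$
\begin{gathered}
\Phi=4dG^2C_\beta(1+sC_\beta),\qquad\Phi_g=240\eta_l^2L^2\phi_2,\\
\Phi_l=40\eta_l^2L^2\phi_1+\big((4C_\beta^2+6)s+2\rho+2s^2\tau^2\big)\frac{\phi_3}m .
\end{gathered}
$$

The point called $z_0$ in [1] equals $x_0$, since the momentum starts at zero.

## 3 Separating the Server from the Clients

### 3.1 Limitations of the Published Analysis

**(a) A missing sampling term.** Let $n$ be even and $d=1$, and take

$$
f'(x)=\max\{-1,\min\{x,1\}\},\qquad f_i(x)=f(x)+(-1)^ix,\qquad x_0=0,\qquad\beta=0,\tag{5}
$$

with exact gradients and no delays. Then $L=\sigma_g=1$, $G=2$ and $F=\sigma_l=0$, and $\tau=1$ is a valid delay bound.

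Choose $n=T=2$, $m=K_{t,i}=\epsilon=1$ and $\eta=1/(12\eta_l)$. Conditions (2) and (3) hold for small $\eta_l$. As $\eta_l\to0$, the right side of (4) is $240\eta_l^2\to0$. But $|x_1|\to1/24$, so $N$ has a positive limit. The same happens for any fixed initial accumulator.

The faulty step in [1] discards, as nonpositive, a positive multiple of

$$
-\frac{\mathcal G_1}{8n}+\Big(\frac1{8n^2}-\frac{m-1}{16mn(n-1)}\Big)\mathcal G_2 .
$$

Here $\mathcal G_1$ sums the squared client gradients and $\mathcal G_2$ their squared pairwise differences. Round $0$ of the example contributes $2$ to $\mathcal G_1$ and $8$ to $\mathcal G_2$, hence $+1/8$ to this expression.

**(b) A missing factor $\epsilon$.** The first summand of $H_2$ is printed as $4\eta LC_\beta^2$, whereas the calculation in [1] needs $4\eta LC_\beta^2\epsilon$. Restoring the factor changes $4C_\beta^2/\epsilon$ to $4C_\beta^2$ in (3). The omission is harmless unless $\epsilon$ is large.

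### 3.2 Methodology

We bound one quantity from both sides: the inner product of $\nabla f(x_t)$ with $\Delta_t$, weighted by the previous round's preconditioner and summed over $t$.

**(a) Server.** Summation by parts, used as in [6], gives an upper bound on every sample path. Under (2) the preconditioner has small total variation in operator norm, so no sum over coordinates is needed.

**(b) Clients.** We compare each local iterate directly with the current model $x_t$. One linear inequality for the largest root-mean-square error then controls delay and drift together. There is no recursion to unroll, and the gradient of $f$ at a stale model never appears.

**(c) Combination.** Polarization turns the client estimate into a lower bound, and comparing the two bounds proves the theorem.

## 4 Convergence Analysis

We use the assumptions of [1].

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz, and $f$ has a finite minimum $f^*$.

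**Assumption 2 (Unbiased Bounded Gradient).** At every point $x$, a stochastic gradient $g$ of $f_i$ has mean $\nabla f_i(x)$ and satisfies $\|g\|\le G$.

**Assumption 3 (Bounded Local Variance).** It also satisfies $\mathbb E\|g-\nabla f_i(x)\|^2\le\sigma_l^2$.

**Assumption 4 (Bounded Global Variance).** For every $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_g^2$.

**Assumption 5 (Uniform Arrivals and Bounded Delay).** Let $\mathcal F_t$ contain all that the server has processed before round $t$, together with the pairs $(K_{t,i},\tau_{t,i})$ of all $n$ clients, where $0\le\tau_{t,i}\le\min\{\tau,t\}$. Given $\mathcal F_t$, the set $\mathcal S_t$ is a uniformly random $m$-subset, and the minibatches behind $\Delta_t$ are fresh independent samples.

Assumption 5 spells out the participation hypothesis as it is used in [1]. That proof averages over all $n$ clients, with inclusion probabilities $\frac mn$ for one client and $\frac{m(m-1)}{n(n-1)}$ for two.

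Define

$$
\nu=\frac{n-m}{m(n-1)}\quad(\nu=0\text{ if }m=n),\qquad\Lambda=(4C_\beta+2)s+2\rho^2+2s^2\tau^2 .
$$

**Theorem 4.1 (Convergence of CC-FedAdagrad).** *Suppose that Assumptions 1–5 and (2) hold, and that $\Lambda\le3/2$. Then*

$$
N\le\frac{8\epsilon F}{\eta\eta_lT}+\frac{4G^2C_\beta}T+26\eta_l^2L^2(\phi_1\sigma_l^2+\phi_2\sigma_g^2)+\Lambda\Big(\frac{\phi_3\sigma_l^2}m+2\nu\sigma_g^2\Big).\tag{6}
$$

*Proof.* See Appendix A.1. The corollaries are proved in Appendix A.2. ∎

**Corollary 4.1.1 (The Published Theorem, Corrected).** *Suppose that Assumptions 1–5, (2) and (3) hold, where either $\epsilon\le10$ or the missing factor in $H_2$ is restored. Then (4) holds with $2\Lambda\nu\sigma_g^2$ added to its right side. In particular, (4) holds as printed if $m=n$ or $\sigma_g=0$.*

**Corollary 4.1.2 (Convergence Rate).** *In Theorem 4.1, let $K_{t,i}=K$, $\eta_l=\Theta(1/\sqrt T)$ and $\eta=\Theta(\sqrt{mK})$. Then*

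$$
N=\mathcal O\left((1+mK\nu\sigma_g^2)\Big(\frac1{\sqrt{mKT}}+\frac{\tau^2}T\Big)+\frac{K^2}T\right).
$$

*With $\eta=\Theta(\sqrt m)$ instead, $N=\mathcal O\big(1/\sqrt{mT}+(K^2+\tau^2)/T\big)$.*

**Remark 4.1.1 (Which Speedup Survives?).** The rate claimed in [1] holds when $mK\nu\sigma_g^2=\mathcal O(1)$. The speedup in $m$ holds in general. The speedup in $K$ does not, as Section 5.1 shows.

The same argument covers the other two optimizers, which [1] does not analyze, with different constants.

**Proposition 4.2 (All Three Variants, Started at Zero).** *Run CC-FedAdagrad, CC-FedAdam or CC-FedAMS with $\hat v_{-1}=v_{-1}=0$. Suppose that Assumptions 1–5 and (2) hold, and that*

$$
\Lambda_0:=(8C_\beta+4)s+12(1+C_\beta)\rho+8s^2\tau^2\le1 .
$$

*Then $N$ is at most twice the right side of (6), with $\Lambda_0$ in place of $\Lambda$.*

*Proof.* See Appendix B. ∎

## 5 Counterexamples

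Both propositions of this section are proved in Appendix C. They play no part in the proof of Theorem 4.1.

### 5.1 The Sampling Term Has the Right Order

**Proposition 5.1.** *In example (5), let $K_{t,i}=K$ and assume (2). If $2/T\le s\le1$, then $N\ge s\nu/20$.*

Take $n=2m$ and $\epsilon=\tau=1$, with the tuning of [1]: $\eta_l=1/(2\sqrt T)$ and $\eta=\sqrt{mK}$. For large $T$, all the printed hypotheses hold and

$$
N\ge\frac K{80\sqrt{mKT}},
$$

whereas (4) would give $N\le60K^2/T$. So the rate $\mathcal O(1/\sqrt{mKT})$ of [1] fails by a factor of order $K$. Our added term equals $(4+o(1))s\nu$ here, which is within a constant factor of the lower bound.

### 5.2 The Printed Step-Size Condition Fails for Large $\epsilon$

**Proposition 5.2.** *There is an instance with $n=m=d=K_{t,i}=1$, exact gradients and no delays that satisfies Assumptions 1–5, (2) and (3), but violates (4).*

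Here $\nu=0$, so this failure is independent of the first.

## 6 Related Work

### 6.1 Adaptive Optimization

Alacaoglu et al. [6] showed how to handle momentum by solving its recursion for the gradient and telescoping. They used this to remove the auxiliary sequence from the nonconvex analysis of AMSGrad. Identity (9) below is their idea. Their bound concerns unbiased gradients on one machine and depends on the dimension. Replacing the current preconditioner by one determined in the previous round is also standard [3, 7].

### 6.2 Synchronous Federated Optimization

Server-side adaptivity was introduced in [3]. Normalization by the number of local steps comes from FedNova [9], whose analysis also bounds the drift in terms of itself. The sampling term is familiar from upper bounds for FedAvg [10, 11, 14], and we claim no novelty for its form. A recent method [13] adapts to unknown smoothness, but is synchronous and uses a scalar step size.

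### 6.3 Asynchronous Federated Optimization

Using the spare square from polarization to absorb the delay goes back at least to Lian et al. [8]. Buffered aggregation is from [12]. Anarchic FL [4] combines it with unequal local work. The bound stated there for uniform arrivals has the shape of (4), and also has no sampling term.

The closest result to ours is that for FADAS [5], an asynchronous AMSGrad method. Its bound contains the sampling term, and its delay term involves the product of the average and maximum delays. It assumes a common number of local steps and different step-size conditions, so it does not imply Corollary 4.1.1. We know of no earlier correction or second proof of the theorem of [1].

## 7 Conclusion

The convergence theorem of [1] needs a sampling term and, for large $\epsilon$, a repaired step-size condition. With these changes it follows from two short lemmas, with constants at least as good as the published ones and no dependence on the dimension. Like the original, our analysis assumes uniform arrivals and bounded delays.

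# Appendix

## A Proof of Theorem 4.1 and Its Corollaries

### A.1 Proof of Theorem 4.1

Sums over $t$ run from $0$ to $T-1$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Put

$$
\nabla_t=\nabla f(x_t),\quad u_t=\frac{\Delta_t}{\eta_l},\quad p_t=\frac{m_t}{\eta_l},\quad\alpha=\frac{\eta\eta_l}{2\epsilon},\quad A_t=\operatorname{diag}\frac{2\epsilon}{\sqrt{\hat v_t}+\epsilon},\quad\delta_t=\max_i\|x_t-x_{t-\tau_{t,i}}\| .
$$

The vectors $\nabla_t,u_t,p_t$ have norm at most $G$, and (1) becomes

$$
x_{t+1}=x_t-\alpha A_tp_t,\qquad u_t=p_t+C_\beta(p_t-p_{t-1}).\tag{7}
$$

On $v\ge\epsilon^2$, the function $2\epsilon/(\sqrt v+\epsilon)$ is decreasing and $\frac1{4\epsilon^2}$-Lipschitz. Since $A_{-1}=I$ and $\rho^2\le1/T$,

$$
0\preceq A_{t-1}-A_t\preceq\frac{\eta_l^2\|u_t\|^2}{4\epsilon^2}I\preceq\frac I{4T},\qquad\text{and hence}\qquad\tfrac34I\preceq A_t\preceq I.\tag{8}
$$

**Lemma A.1 (Bounding the Server).** *Let $\kappa=\alpha L(C_\beta+\frac12)+\rho^2/4$. On every sample path,*

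$$
\sum_t\delta_t^2\le\alpha^2\tau^2\sum_t\|u_t\|^2,\qquad\sum_t\langle\nabla_t,A_{t-1}u_t\rangle\le\frac F\alpha+\frac54C_\beta G^2+\kappa\sum_t\|u_t\|^2 .
$$

*Proof.* Convexity gives $\|p_t\|^2\le\beta\|p_{t-1}\|^2+(1-\beta)\|u_t\|^2$, so $\sum_t\|p_t\|^2\le\sum_t\|u_t\|^2$. As $\|x_{t+1}-x_t\|\le\alpha\|p_t\|$, we have $\delta_t^2\le\alpha^2\tau\sum_{j=\max\{0,t-\tau\}}^{t-1}\|p_j\|^2$. Summing proves the first claim.

For the second, set $A_T=0$, insert (7), and sum by parts:

$$
\sum_t\langle\nabla_t,A_tu_t\rangle=\sum_t\langle\nabla_t,A_tp_t\rangle+C_\beta\sum_t\langle\nabla_t-\nabla_{t+1},A_tp_t\rangle+C_\beta\sum_t\langle\nabla_{t+1},(A_t-A_{t+1})p_t\rangle.\tag{9}
$$

We bound the three sums on the right.

- Smoothness gives $f(x_{t+1})\le f(x_t)-\alpha\langle\nabla_t,A_tp_t\rangle+\frac{L\alpha^2}2\|p_t\|^2$. So the first is at most $F/\alpha+\frac{\alpha L}2\sum_t\|p_t\|^2$.
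- Since $\|\nabla_t-\nabla_{t+1}\|\le\alpha L\|p_t\|$, the second is at most $\alpha L\sum_t\|p_t\|^2$.
- By (8), the third is at most $G^2\big(\frac{T-1}{4T}+1\big)\le\frac54G^2$.

Finally, (8) gives $\langle\nabla_t,(A_{t-1}-A_t)u_t\rangle\le\frac{\rho^2}4\|u_t\|^2$. ∎

**Lemma A.2 (Bounding the Clients).** *We can write $u_t=\nabla_t+e_t+w_t$, where $\mathbb E_tw_t=0$ and*

$$
\mathbb E_t\|w_t\|^2\le\nu\sigma_g^2+\frac{\sigma_l^2}m\mathbb E_t\frac1{K_t},\qquad\|\mathbb E_te_t\|^2\le R_t,\qquad\mathbb E_t\|e_t\|^2\le R_t+\frac{\nu\sigma_g^2}4,
$$

*with $R_t=2L^2\delta_t^2+\frac18\|\nabla_t\|^2+16\eta_l^2L^2\,\mathbb E_t[\bar K_t\sigma_l^2+\hat K_t^2\sigma_g^2]$.*

*Proof.* Split each stochastic gradient as

$$
g_k^i=\nabla f_i(x_t)+e_k^i+\xi_k^i,\qquad e_k^i=\nabla f_i(y_k^i)-\nabla f_i(x_t).
$$

Given $\mathcal F_t$ and $\mathcal S_t$, the noises $\xi_k^i$ are martingale differences, so they are centered and pairwise orthogonal. Define

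$$
e_t=\frac1m\sum_{i\in\mathcal S_t}\frac1{K_{t,i}}\sum_ke_k^i,\qquad w_t=\frac1m\sum_{i\in\mathcal S_t}\Big(\nabla f_i(x_t)-\nabla_t+\frac1{K_{t,i}}\sum_k\xi_k^i\Big).
$$

For $\mathcal F_t$-measurable vectors $a_1,\dots,a_n$ with mean $\bar a$, the variance formula for sampling without replacement reads

$$
\mathbb E_t\Big\|\frac1m\sum_{i\in\mathcal S_t}a_i-\bar a\Big\|^2=\frac\nu n\sum_i\|a_i-\bar a\|^2\le\frac\nu n\sum_i\|a_i\|^2.\tag{10}
$$

This and orthogonality give the claims about $w_t$.

Let $\|\cdot\|_*$ be the root-mean-square norm given $\mathcal F_t$ and $\mathcal S_t$. Put $\zeta_i=\|\nabla f_i(x_t)-\nabla_t\|$ and $r_i=\max_{k<K_{t,i}}\|e_k^i\|_*\le2G$. Since $\|e_k^i\|\le L\|y_k^i-x_t\|\le L\delta_t+\eta_lL\|\sum_{j<k}g_j^i\|$, the triangle inequality gives

$$
r_i\le L\delta_t+\eta_lLK_{t,i}\big(\|\nabla_t\|+\zeta_i+r_i\big)+\eta_lL\sqrt{K_{t,i}}\,\sigma_l .
$$

Apply $\eta_lLK_{t,i}\le\frac18$ to the terms in $\|\nabla_t\|$ and $r_i$, solve for $r_i$, and average over $\mathcal S_t$:

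$$
7\|e_t\|_*\le8L\delta_t+\|\nabla_t\|+8Y+8Z,\qquad Y=\eta_lL\sqrt{\bar K_t}\,\sigma_l,\quad Z=\frac{\eta_lL}m\sum_{i\in\mathcal S_t}K_{t,i}\zeta_i.\tag{11}
$$

Cauchy–Schwarz gives both

$$
(\mathbb E_tZ)^2\le\eta_l^2L^2\sigma_g^2\,\mathbb E_t\hat K_t^2\qquad\text{and}\qquad(8a+b+8y+8z)^2\le48\big(2a^2+\tfrac18b^2+16y^2+16z^2\big).
$$

Taking $\mathbb E_t$ in (11) and then squaring yields $\|\mathbb E_te_t\|^2\le R_t$. Squaring first yields $\mathbb E_t\|e_t\|^2\le R_t+16\operatorname{Var}_tZ$. By (10) and (2), $\operatorname{Var}_tZ\le\nu\sigma_g^2/64$. ∎

**Combining the bounds.** For a random sequence $a$, write $[a]=\frac1T\sum_t\mathbb E\|a_t\|^2$, so that $N=[\nabla]$. Let $P$ and $R$ be the averages over $t$ of $\mathbb E\langle\nabla_t,A_{t-1}u_t\rangle$ and $\mathbb ER_t$. Put

$$
Q=\frac F{\alpha T}+\frac{5C_\beta G^2}{4T},\qquad D=\eta_l^2L^2(\phi_1\sigma_l^2+\phi_2\sigma_g^2).
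$$

Since $\Lambda=8\kappa+8\alpha^2L^2\tau^2$, Lemma A.1 gives

$$
8P+4R\le8Q+64D+\tfrac12N+\Lambda[u].\tag{12}
$$

For a symmetric matrix with $\frac34I\preceq A\preceq I$, polarization gives

$$
8\langle a,Ab\rangle\ge3\|a\|^2+3\|b\|^2-4\|a-b\|^2.\tag{13}
$$

Both $\nabla_t$ and $A_{t-1}$ are $\mathcal F_t$-measurable. Hence $P$ is unchanged if $u_t$ is replaced by $\nabla_t+e_t$ or by $\nabla_t+\mathbb E_te_t$. With these two choices of $b$, (13) and Lemma A.2 give

$$
8P+4R\ge3N+3[\nabla+e]-\nu\sigma_g^2\qquad\text{and}\qquad8P+4R\ge3N .
$$

Average these with weights $\frac23\Lambda$ and $1-\frac23\Lambda$. Compare the result with (12), using $[u]\le2[\nabla+e]+2[w]$. The terms in $[\nabla+e]$ cancel. Since $[w]\le\nu\sigma_g^2+\phi_3\sigma_l^2/m$, what remains is

$$
\tfrac52N\le8Q+64D+2\Lambda\frac{\phi_3\sigma_l^2}m+\tfrac83\Lambda\nu\sigma_g^2 .
$$

Multiplying by $\frac25$ and rounding the constants up gives (6). ∎

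### A.2 Proof of Corollaries 4.1.1 and 4.1.2

We have $\rho^2\le\rho$. For $\epsilon\le10$ we also have $4C_\beta+2\le\frac32(4C_\beta^2/\epsilon+6)$, because $\frac35c^2-4c+7>0$ for all real $c$. So (3) implies $\Lambda\le\frac32$. Restoring the factor in $H_2$ amounts to putting $\epsilon=1$ in this comparison.

Since $4C_\beta+2\le4C_\beta^2+6$, each term of (6) other than $2\Lambda\nu\sigma_g^2$ is at most its counterpart in (4). This proves Corollary 4.1.1.

For Corollary 4.1.2, substitute $\phi_1=K$, $\phi_2=K^2$, $\phi_3=1/K$ and $\Lambda=\mathcal O(\eta/\sqrt T+\eta^2\tau^2/T)$ into (6). For the second rate, also use $\nu\le1/m$. ∎

## B Proof of Proposition 4.2

Now take $\alpha=\eta\eta_l/\epsilon$ and $A_t=\operatorname{diag}\big(\epsilon/(\sqrt{\hat v_t}+\epsilon)\big)$, so that (7) still holds. All three rules satisfy $0\le\hat v_t\le\hat v_{t-1}+\Delta_t^2$. Thus $\hat v_t\le\epsilon^2$ by (2), and $\frac12I\preceq A_t\preceq I$.

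The total variation of a nonnegative sequence starting at zero is at most twice the sum of its increases. Together with $(\sqrt a-\sqrt b)^2\le|a-b|$, this gives

$$
\sum_t\|A_t-A_{t-1}\|^2\le\frac1{\epsilon^2}\sum_t\|\hat v_t-\hat v_{t-1}\|_1\le\frac{2\eta_l^2}{\epsilon^2}\sum_t\|u_t\|^2 .
$$

By Cauchy–Schwarz, the third sum on the right of (9) is at most $G^2+\sqrt2\rho\sum_t\|u_t\|^2$. Likewise, replacing $A_t$ by $A_{t-1}$ on the left costs at most $\sqrt2\rho\sum_t\|u_t\|^2$. So Lemma A.1 holds with $\kappa=\alpha L(C_\beta+\frac12)+\frac32(1+C_\beta)\rho$, and (12) holds with $\Lambda_0$ in place of $\Lambda$. Lemma A.2 is unchanged.

In (13), and in the two inequalities drawn from it, each coefficient $3$ becomes $2$. Averaging with weights $\Lambda_0$ and $1-\Lambda_0$ gives

$$
\tfrac32N\le8Q+64D+2\Lambda_0\frac{\phi_3\sigma_l^2}m+3\Lambda_0\nu\sigma_g^2,
$$

which implies the claim. ∎

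## C Proofs of the Counterexamples

We return to the notation of Appendix A.1. In both examples $L=1$, so $s=2\alpha$.

### C.1 Proof of Proposition 5.1

Let $b_i=(-1)^i$ and $w_t=\frac1m\sum_{i\in\mathcal S_t}b_i$. Given $\mathcal F_t$, the variable $w_t$ is symmetric, with variance $\nu$ by (10).

If $|x_t|\le1$, the local iterates $y_{k+1}^i=(1-\eta_l)y_k^i-\eta_lb_i$ stay in $[-1,1]$. Therefore

$$
u_t=c(x_t+w_t),\qquad c=\frac1K\sum_{k<K}(1-\eta_l)^k\in[\tfrac78,1].
$$

So $x_{t+1}$ is a convex combination of $x_t$ and $-w_t$. By induction, $|x_t|\le1$ and $f'(x_t)=x_t$ for all $t$.

Write $A_tu_t=\psi(u_t)$, where $\psi(u)=2\epsilon u/(h+\epsilon)$ and $h=\sqrt{\hat v_{t-1}+\eta_l^2u^2}\ge\epsilon$. The function $\psi$ is odd, and

$$
\psi'(u)=\frac{2\epsilon(\epsilon+\hat v_{t-1}/h)}{(h+\epsilon)^2}\in[0,1].
$$

Thus $\mathbb E_t\psi(cw_t)=0$ and $|\mathbb E_t\psi(u_t)|\le|x_t|$. By (8), $\mathbb E_t\psi(u_t)^2\ge(\frac34\cdot\frac78)^2\nu\ge\frac25\nu$. Squaring $x_{t+1}=x_t-\alpha\psi(u_t)$ now gives

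$$
\mathbb Ex_{t+1}^2\ge(1-s)\,\mathbb Ex_t^2+\frac{s^2\nu}{10},\qquad\text{so}\qquad\mathbb Ex_t^2\ge\frac{s\nu}{10}\big(1-(1-s)^t\big).
$$

Averaging over $t$, we obtain $N\ge\frac{s\nu}{10}\big(1-\frac1{sT}\big)\ge\frac{s\nu}{20}$. ∎

### C.2 Proof of Proposition 5.2

We prescribe a trajectory and fit a function to it, as is done for the heavy-ball method in [15]. Here momentum carries the iterate across steep ripples on a gentle slope.

Let $\alpha=\frac1{24}$, $\omega=10^{-3}$ and $\beta=1-\frac{\sin\omega}{160}$. Choose $t_0$ with $\beta^{t_0}\le\frac14$. Starting from $q_{-1}=a_0=0$, define

$$
g_t=1+20\sin\big(\omega\max\{t-t_0,0\}\big),\qquad q_t=\beta q_{t-1}+(1-\beta)g_t,\qquad a_{t+1}=a_t+\alpha q_t .
$$

For $t\le t_0$ we have $q_t=1-\beta^{t+1}$. For later $t$, summing a geometric series gives

$$
|q_t-(1-\beta^{t+1})|\le\frac{40(1-\beta)}{|e^{\mathrm i\omega}-\beta|}\le\frac{40(1-\beta)}{\sin\omega}=\frac14 .
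$$

So $0<q_t\le\frac54$ for all $t\ge0$, and $q_t\ge\frac12$ for $t\ge t_0$. Since $20\omega\le\alpha/2$, it follows that $|g_{t+1}-g_t|\le a_{t+1}-a_t$ for all $t$.

Given $T$, let $-f'$ interpolate linearly between the points $(a_t,g_t)$, $0\le t\le T$, and $(a_T+21,0)$. Let it be constant beyond the two endpoints, and take $x_0=0$. Then $L=1$ and $G=21$ are valid constants, $f$ attains its minimum in $[0,a_T+21]$, and $F\le21(\frac54\alpha T+21)$.

Set $\epsilon=C_\beta^2$, $\tau=1$ and $\eta=2\epsilon\alpha/\eta_l$. The last condition in (3) reads $\frac{61}{72}+2\rho\le1$, so (2) and (3) hold for small $\eta_l$.

As $\eta_l\to0$ with $T$ fixed, $A_t\to1$. By induction $x_t\to a_t$, and so $N\to\frac1T\sum_tg_t^2$. This average tends to $201$ as $T\to\infty$. The right side of (4) does not depend on $\eta_l$, and equals

$$
\frac{4F}{\alpha T}+\frac\Phi T\le105+\mathcal O(1/T).
$$

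Taking $T$ large and then $\eta_l$ small violates (4). ∎
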